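# Super-Efficient Hypergradients along a Scenario: The Monte Carlo Rate for Multistage Stochastic Programs at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multistage stochastic program is a chain of nested minimizations separated by conditional expectations. When the stages are dependent and can only be sampled, the standard methods cost a power of $1/\varepsilon$ whose exponent grows linearly with the horizon $T$. We treat each stage as the inner problem of the previous one and estimate its hypergradient with a super-efficient formula, whose error is of higher order than the error on the inner solution. For smooth, strongly convex costs in dimension $d$, with Hölder Hessians and bounded optimal decisions, we obtain an $\varepsilon$-optimal decision from $Cd^{b}/\varepsilon$ samples and gradient evaluations. Neither $C$ nor $b$ depends on $T$, and the rate $1/\varepsilon$ is already the best possible for two stages. We also prove that the result fails without the Hölder condition, and that $b$ cannot be an absolute constant.

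## 1 Introduction

Multistage stochastic programming models decisions taken one after the other while random data are revealed. Its applications include inventory control, portfolio management and energy planning. Shapiro and Nemirovski (2005) argued that these problems are generically intractable, because the sample size of the usual approximation is exponential in the number of stages. Şen et al. (2026) recently set the goal of finding black-box methods whose exponent in $1/\varepsilon$ does not depend on this number. In this paper, we determine the optimal exponent for regular, strongly convex programs. It equals $1$, and it is reached with a constant that is also independent of the horizon.

**Multistage Programs.** A *node* $s$ of stage $t\le T$ is a history of the data up to time $t$. A *child* $s'$ of $s$ is obtained by drawing the next observation from its conditional law. No independence or Markov property is assumed. Each node has a cost $f_s(x,y)$, where $x\in\mathbb R^d$ is the current decision and $y\in\mathbb R^d$ is the previous one. The program is
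$$
h_s(y)=\min_{x\in\mathbb R^d}\ f_s(x,y)+W_s(x),\qquad W_s(x)=\mathbb E\,[\,h_{s'}(x)\mid s\,],\tag{1}
$$
with $W_s=0$ at stage $T$. The minimizer $x_s^\star(y)$ is the root of
$$F_s(x,y):=\nabla_1f_s(x,y)+\nabla W_s(x).$$
A random decision $\hat x$ is *$\varepsilon$-optimal* if $\mathbb E[f_s(\hat x,y)+W_s(\hat x)]\le h_s(y)+\varepsilon$.

**Assumptions and Oracle.** The costs are jointly measurable and normalized by $f_s(0,0)=0$. For known constants $\mu,L,\sigma,D,\rho>0$ and $\nu\in(0,1]$, we assume at every node:

- **(A1)** $f_s$ is $C^2$, $\operatorname{diag}(\mu I,0)\preceq\nabla^2f_s\preceq LI$, and $|\nabla f_s(0,0)|\le\sigma$.
- **(A2)** $|x_s^\star(y)|\le D$ whenever $|y|\le D+1$.
- **(A3)** $\|\nabla^2f_s(z)-\nabla^2f_s(z')\|_{\rm op}\le\rho|z-z'|^\nu$ for all $z,z'$.

Assumption (A2) replaces the usual compactness of the feasible set. It holds with $D=2L_0/\mu$ when $f_s$ is the sum of $\frac\mu2|x|^2$ and an $L_0$-Lipschitz loss. One *oracle call* either draws a child of a known node or evaluates $\nabla f_s$ at one point. The *cost* of a routine is its expected number of calls.

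**Approximate Inner Resolution.** Solving one stage requires the hypergradient of the next, which is given by the envelope formula
$$
\nabla h_s(y)=\nabla_2f_s(x^\star_s(y),y).\tag{2}
$$
An error $\delta$ on $x_s^\star(y)$ produces an error of order $\delta$ in Eq. (2). Each stage therefore asks the next one for the same order of accuracy, and the costs multiply.

For bilevel problems, Ye et al. (2024) compare hypergradient formulas that agree at the root through their Jacobian in the inner variable. They show that a Newton preconditioner cancels this Jacobian, a property called *super efficiency* after Ablin et al. (2020). We use this idea to build an accurate solver for Eq. (1) out of much less accurate ones.

**Contributions and Paper Organization.**

- In Sec. 2, we show that the preconditioned envelope formula is super-efficient uniformly in $T$, and that it can be evaluated along a single scenario.
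- In Sec. 3, we turn any solver into one with a smaller exponent. A number of repetitions independent of $T$ and $d$ gives our main result, the cost $Cd^b/\varepsilon$ of Theorem 1.
- In Sec. 4, we show that the rate $1/\varepsilon$ cannot be improved, that (A3) cannot be dropped, and that $b$ must depend on the problem constants.

**Related Work.** Sample average approximation uses on the order of $\varepsilon^{-2(T-1)}$ scenarios (Shapiro, 2006), and exponential growth in $T$ is unavoidable for that method (Reaiche, 2016). Dynamic stochastic approximation (Lan and Zhou, 2021) halves the exponent under strong convexity, but the exponent stays linear in $T$. These works allow constraints and nonsmooth costs, which we do not. Stochastic dual dynamic programming is polynomial in $T$ for stagewise independent data, with an exponent of $1/\varepsilon$ that grows with $d$ (Leclère, 2026).

The closest works are Zhang and Jaillet (2025) and Cetin et al. (2025). They simulate a gradient method on the space of policies and compute only the components that are needed. Their cost per decision is independent of $T$ but exponential in the number of iterations, which gives $\exp(\mathrm{poly}(1/\varepsilon))$ for convex costs. Zhang and Jaillet also give an accelerated version for smooth, strongly convex costs. Our Prop. 9 shows that these two properties alone cannot give the rate $1/\varepsilon$. Our initial solver combines their viewpoint with multilevel Picard sampling (Hutzenthaler et al., 2020).

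Multilevel Monte Carlo (Giles, 2008) attains the Monte Carlo rate for nested expectations of given smooth functions, at a fixed depth (Syed and Wang, 2023; Şen et al., 2026). For regularized planning with finitely many actions, Grill et al. (2019) and Dam (2026) expand the Bellman operator around a coarse estimate. This is the nearest use of a higher-order remainder that we know. We also draw on martingale control variates (Henderson and Glynn, 2002) and on secret sharing (Shamir, 1979). Decay estimates related to Prop. 1 appear for linear-quadratic problems in Shin et al. (2022).

**Notation.** The letter $C$ denotes a constant that depends only on $\mu,L,\sigma,D,\rho,\nu$ and, in Sec. 3, on the exponent $a$ of the current solver. It never depends on $T$, $d$, the node or the accuracy. Table 1 lists the other conventions.

| Symbol | Definition |
|---|---|
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert_{\rm op}$ | Euclidean or Frobenius norm, operator norm |
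| $\lVert Z\rVert_p$ | $(\mathbb E\lvert Z\rvert^p)^{1/p}$ |
| $B_D$ | closed ball of radius $D$ centered at $0$ |
| $K_s(y)$ | Jacobian $\partial x_s^\star(y)$ |

*Table 1: Notation.*

## 2 Error Analysis and Super Efficiency

In Secs. 2 and 3 we rescale the costs so that $\mu=1$, and hence $L\ge1$. After stage $T$ we append infinitely many dummy stages with cost $|x|^2/2$. They satisfy the assumptions and have $h_s=0$, so the program is unchanged. We set
$$\theta:=\frac{L}{L+1},\qquad \alpha:=\min\{\nu,(L+1)^{-2}\}.$$
A *scenario* from $s$ is a random sequence $s_0=s,s_1,s_2,\dots$ in which each node is a child of the preceding one. The optimal decisions along it are $X_0(x):=x$ and $X_t(x):=x^\star_{s_t}(X_{t-1}(x))$.

**Proposition 1 (Stability and regularity).** *Under (A1), $h_s$ and $W_s$ are $C^2$ with Hessians between $0$ and $LI$. The map $x_s^\star$ is $C^1$ with $\|K_s\|_{\rm op}\le\sqrt L$, Eq. (2) holds, and*
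$$
\mathbb E|\partial X_t(x)v|^2\le(L+1)\theta^t|v|^2,\qquad \mathbb E|X_t(x)-X_t(x')|^2\le(L+1)\theta^t|x-x'|^2.\tag{3}
$$
*If (A3) also holds, then $\nabla^2h_s$, $\nabla^2W_s$ and $K_s$ are $\alpha$-Hölder in operator norm, with constant $C$.*

All proofs not given in the main text are in the appendix. Stability holds only in mean square: on a single scenario, perturbations may grow exponentially. Note also that Eq. (2) and (A2) give $|\nabla h_s|\le C$ and $|\nabla W_s|\le C$ on $B_{D+1}$.

**Preconditioned Formula.** If we apply a Newton step to $x$ before evaluating Eq. (2), and keep the first-order term, we obtain a formula of the form
$$
\Omega_s(x,K,y):=\nabla_2f_s(x,y)+K^\top F_s(x,y).\tag{4}
$$
It is exact at the root for every matrix $K$. A rough approximation of $K_s(y)$ is enough to gain in order.

**Proposition 2 (Super efficiency).** *For all $x$, $y$ and $K$, with $e:=|x-x_s^\star(y)|$,*
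$$|\Omega_s(x,K,y)-\nabla h_s(y)|\le Ce^{1+\alpha}+2L\,\|K-K_s(y)\|_{\rm op}\,e.$$

*Proof.* For $K=K_s(y)$, the Jacobian of Eq. (4) in $x$ is $\nabla^2_{21}f_s+K^\top(\nabla_{11}^2f_s+\nabla^2W_s)$. It vanishes at $x_s^\star(y)$ by the implicit function theorem, and it is $\alpha$-Hölder by Prop. 1. This gives the first term. The second follows from $|F_s(x,y)|\le2Le$. ∎

**Efficiency along a Scenario.** Eq. (4) contains the unknown $\nabla W_s$, but only linearly, so it can be unrolled. Given a scenario, points $x_0,\dots,x_H$ and matrices $\hat K_1,\dots,\hat K_H$, we put $J_0:=I$, $J_t:=\hat K_tJ_{t-1}$ and
$$
G:=\sum_{t=1}^H\Big(J_{t-1}^\top\nabla_2f_{s_t}(x_t,x_{t-1})+J_t^\top\nabla_1f_{s_t}(x_t,x_{t-1})\Big).\tag{5}
$$
We define the sampling noise and the residual of step $t$ by
$$\xi_t(x):=\nabla h_{s_t}(x)-\nabla W_{s_{t-1}}(x),\qquad r_t:=\Omega_{s_t}(x_t,\hat K_t,x_{t-1})-\nabla h_{s_t}(x_{t-1}).$$

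**Proposition 3 (Error decomposition).** *One has*
$$
G-\nabla W_s(x_0)=\sum_{t=1}^HJ_{t-1}^\top\xi_t(x_{t-1})+R,\qquad R:=\sum_{t=1}^HJ_{t-1}^\top r_t-J_H^\top\nabla W_{s_H}(x_H).\tag{6}
$$

*Proof.* The $t$-th term of Eq. (5) equals
$$J_{t-1}^\top\big(r_t+\xi_t(x_{t-1})\big)+J_{t-1}^\top\nabla W_{s_{t-1}}(x_{t-1})-J_t^\top\nabla W_{s_t}(x_t),$$
and the last two terms telescope. ∎

## 3 Proposed Strategy

We start from a slow solver and improve it repeatedly, using it only as a black box.

**Definition 1 (Solver).** A *solver of exponent $a$ and constant $A\ge1$* takes a node $s$, a point $y\in B_{D+1}$ and an accuracy $\delta\in(0,1]$. It returns $\hat x\in B_D$ with $\|\hat x-x_s^\star(y)\|_2\le\delta$, at cost at most $A\delta^{-a}$.

The rate $1/\varepsilon$ corresponds to $a=2$. Every call to a routine uses fresh randomness.

### 3.1 An Initial Solver

**Proposition 4 (Initialization).** *There is a solver of constant $C$ whose exponent $a_0>2$ depends only on $L$.*

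The value of $a_0$ only affects the constants in Theorem 1, and we do not optimize it. From here to Prop. 8, we assume that a solver of exponent $a>2$ and constant $A$ is given.

### 3.2 Rollouts

The solver provides all the quantities of Sec. 2, with no Hessian evaluation.

**Proposition 5 (Derived estimators).** *Let $\delta\in(0,1]$.*

*(i) Given $s$ and $y\in B_D$, one can compute independent $\hat x\in B_D$ and $\hat K$, at cost $CdA\delta^{-a}$, such that*
$$\|\hat x-x_s^\star(y)\|_6\le2\delta,\qquad\|\hat K-K_s(y)\|_2\le C\sqrt d\,\delta^{\alpha/2}.$$

*(ii) Given $s_{t-1}$, $x\in B_{D+1}$ and a random child $s_t$, one can compute $\hat\xi_t(x;\delta)$, at cost $CA\delta^{-a}$, such that*
$$\mathbb E\,\hat\xi_t(x;\delta)=0,\qquad\|\hat\xi_t(x;\delta)-\xi_t(x)\|_2\le C\delta.$$
*Here the expectations include the draw of $s_t$.*

Let $\vartheta:=\sqrt{(1+\theta)/2}$, and let $H(\delta)$ be the least integer such that $\vartheta^{H(\delta)}\le\delta^2$. A *$\delta$-rollout* from $s$ and $x_0\in B_D$ follows a scenario for $H(\delta)$ steps. At step $t$, it obtains $(x_t,\hat K_t)$ by applying Prop. 5(i) to $(s_t,x_{t-1})$. We write $G_\delta$ for the resulting value of Eq. (5).

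**Proposition 6 (Rollout estimation).** *There is a constant $C_1\ge2$ such that, for $\delta\le\delta_0:=(C_1d)^{-1/\alpha}$ and $t\le H(\delta)$,*
$$
\|J_t\|_2\le C\sqrt d\,\vartheta^t,\qquad\|x_t-X_t(x_0)\|_2\le C\delta,\qquad\|J_t-\partial X_t(x_0)\|_1\le Cd\,\delta^{\alpha/2}.\tag{7}
$$
*Moreover, $|\mathbb EG_\delta-\nabla W_s(x_0)|\le\|R\|_2\le Cd\,\delta^{1+\alpha/2}$.*

Decisions of accuracy $\delta$ thus give a gradient whose bias is of strictly higher order, whatever the horizon.

### 3.3 Coupled Rollouts

To remove the noise in Eq. (6), we average differences of rollouts at accuracies $\delta$ and $2\delta$. Sharing the scenario is not enough, for two reasons. The noise is not super-efficient, since it depends on the decision errors at first order. In addition, the two rollouts may separate on rare scenarios. We handle both with a control variate of mean exactly zero, computed more accurately when a separation occurs.

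Run a $\delta$-rollout and a $2\delta$-rollout from $(s,x_0)$ on the same scenario, and set $\beta:=\alpha/(4a)$. At step $t\le H(2\delta)$, let $(x,J)$ and $(x',J')$ be their respective values of $(x_{t-1},J_{t-1})$. We call the step *regular* if
$$|x-x'|\le\delta^{1-\alpha/4}\quad\text{and}\quad|J-J'|\le\delta^{\alpha/4}.$$
In that case $z:=x'+\delta^{-\beta}(x-x')$ lies in $B_{D+1}$. We define
$$
V_t:=\begin{cases}(J-J')^\top\hat\xi_t(x';\delta)+\delta^\beta J^\top\big(\hat\xi_t(z;\delta)-\hat\xi_t(x';\delta)\big)&\text{if the step is regular,}\\[2pt]
J^\top\hat\xi_t(x;\delta^{1+\beta})-J'^\top\hat\xi_t(x';\delta^{1+\beta})&\text{otherwise,}\end{cases}
$$
and
$$Z_\delta:=G_\delta-G_{2\delta}-\sum_{t=1}^{H(2\delta)}V_t .$$

**Proposition 7 (Super-efficient differences).** *For $2\delta\le\delta_0$, one has*
$$\mathbb EZ_\delta=\mathbb EG_\delta-\mathbb EG_{2\delta},\qquad\|Z_\delta\|_2\le Cd\,\delta^{1+\beta},$$
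*and $Z_\delta$ costs at most $CdA\delta^{-a-\beta}$.*

### 3.4 Exponent Reduction

A multilevel sum of the $Z_\delta$ estimates $\nabla W_s$, and gradient descent turns this estimate into a new solver.

**Proposition 8 (Exponent reduction).** *A solver of exponent $a>2$ and constant $A$ yields a solver of exponent $\max\{2,a-\alpha/10\}$ and constant $CAd^{3a/\alpha}$.*

**Theorem 1 (Monte Carlo rate at every horizon).** *Assume (A1)–(A3). There are $b$, depending only on $L/\mu$ and $\nu$, and $C$, depending only on $\mu,L,\sigma,D,\rho,\nu$, with the following property. For all $T$ and $d$, every node $s$, every $y\in B_D$ and every $\varepsilon\in(0,1]$, an $\varepsilon$-optimal decision in $B_D$ can be computed with at most*
$$C\,d^{\,b}/\varepsilon$$
*oracle calls in expectation. Doing so at each observed node defines a policy whose expected total cost is within $T\varepsilon$ of the optimum.*

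*Proof.* Start from Prop. 4 and apply Prop. 8 until the exponent is $2$. This takes at most $\lceil10a_0/\alpha\rceil$ rounds, and the exponents encountered depend only on $L$ and $\nu$. The final constant is at most $Cd^b$ with $b=(3a_0/\alpha)\lceil10a_0/\alpha\rceil$.

The objective in Eq. (1) has a $2L$-Lipschitz gradient, so its gap at $\hat x$ is at most $L|\hat x-x_s^\star(y)|^2$. It suffices to take $\delta=\min\{1,\sqrt{\varepsilon/L}\}$.

By telescoping, the excess cost of the policy is the sum over the $T$ stages of $\mathbb E[f_{s_t}(x_t,x_{t-1})+W_{s_t}(x_t)-h_{s_t}(x_{t-1})]$. Each term is at most $\varepsilon$. ∎

**Remark 1.** Our value of $b$ is a large polynomial in $L/\mu$ and $1/\nu$. Theorem 1 identifies the optimal rate, and we do not propose the algorithm for practical use as it stands.

## 4 Comparison with Lower Bounds

The rate $1/\varepsilon$ is optimal already for $T=2$ and $d=1$. Take the costs $x^2/2$ and $x^2/2+\zeta y$, where $\zeta=\pm1$ has unknown mean. The first optimal decision is $-\mathbb E\zeta$, and estimating a Bernoulli mean with squared error $\varepsilon$ takes on the order of $1/\varepsilon$ samples.

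The next proposition shows that the two other features of Theorem 1 also belong to the problem. It applies to all randomized algorithms that return an $\varepsilon$-optimal first decision.

**Proposition 9 (Limits of the Monte Carlo rate).**

*(i) For every $a>0$, there are $\mu,L,\sigma,D$ and a fixed dimension $d$ such that, under (A1)–(A2) alone, no algorithm has cost $\mathcal O(\varepsilon^{-a})$ uniformly in $T$.*

*(ii) For every $b>0$, there are $\mu,L,\sigma,D,\rho$ such that, under (A1)–(A3) with $\nu=1$, no algorithm has cost $\mathcal O(d^b/\varepsilon)$ uniformly in $T$ and $d$.*

Both parts use programs whose optimal decisions decode a secret that has been shared recursively among the leaves. With only a bounded Hessian, one decoding step maps a signal of size $r$ to a signal of size comparable to $r$. With a Lipschitz Hessian, the output has size $r^2$. This is the same gain in order that Prop. 2 exploits.

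## Conclusion

We have shown that regular, strongly convex multistage programs can be solved at the rate of two-stage ones, with constants independent of the horizon. The mechanism is super efficiency: accurate gradients at one stage need only rough solutions at the later ones. Two questions remain open. The first is the true growth of $b$ with the condition number, for which our upper and lower bounds are far apart. The second is which constrained programs have value functions regular enough for the same argument.

# Appendix

## A Proof of Propositions

We use the following version of the multilevel argument of Giles (2008).

**Lemma A (Multilevel sum).** *Let $p\ge1$, $B\ge1$ and $c>0$ with $c\ne2p$. Suppose that for each $j\ge0$ we can sample a vector $Y_j$ with $\|Y_j\|_2\le B2^{-pj}$, at cost at most $Q2^{cj}$. For $\delta\in(0,1]$, let $n$ be the least integer with $B2^{-pn}\le\delta/2$. Then there is an estimator with mean $\sum_{j\le n}\mathbb EY_j$ whose $L^2$ distance to $\sum_{j\ge0}\mathbb EY_j$ is at most $\delta$. Its cost is at most $C_{p,c}\,Q\,(B/\delta)^{\max\{2,c/p\}}$.*

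*Proof.* Put $w_j:=(j+1)^2$ if $c<2p$, and $w_j:=(n-j+1)^2$ if $c>2p$. For each $j\le n$, average $N_j:=\lceil8(B/\delta)^24^{-pj}w_j\rceil$ independent copies of $Y_j$, and add these averages. The bias is at most $\delta/2$. The variance is at most $\frac{\delta^2}8\sum_jw_j^{-1}\le\delta^2/4$. The cost is at most
$$Q\sum_{j\le n}\big(2^{cj}+8(B/\delta)^22^{(c-2p)j}w_j\big).$$
The bound follows from $2^{pn}\le2^{p+1}B/\delta$. ∎

### Proof of Proposition 1

*Smoothness.* We argue backward from stage $T$. Suppose that at some stage $W_s$ is $C^2$ with $0\preceq\nabla^2W_s\preceq LI$, and that $W_s(0)$ and $\nabla W_s(0)$ are bounded in $s$. The objective in Eq. (1) is then $1$-strongly convex. The implicit function theorem gives Eq. (2) and
$$
K_s(y)=-\big(\nabla^2_{11}f_s(z)+\nabla^2W_s(x_s^\star(y))\big)^{-1}\nabla_{12}^2f_s(z),\qquad z:=(x_s^\star(y),y).\tag{A.1}
$$
Differentiating Eq. (2) gives a Schur complement, that is,
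$$
v^\top\nabla^2h_s(y)v=\min_u\ (u,v)^\top\nabla^2f_s(z)(u,v)+u^\top\nabla^2W_s(x_s^\star(y))u,\tag{A.2}
$$
with the minimum at $u=K_s(y)v$. The right side is nonnegative, and $u=0$ shows that it is at most $L|v|^2$. The values $h_s(0)$ and $\nabla h_s(0)$ are bounded in $s$. We may therefore differentiate twice under the expectation at the preceding stage, which closes the induction.

*Stability.* Let $M_s(x):=I+\nabla^2W_s(x)$, so that $I\preceq M_s\preceq(L+1)I$, and write $|v|_M^2:=v^\top Mv$. By (A1) and Eq. (A.2),
$$|K_s(y)v|^2_{M_s(x_s^\star(y))}\le v^\top\nabla^2h_s(y)v.$$
In particular $\|K_s\|_{\rm op}\le\sqrt L$. Averaging this inequality over the children of $s$ gives
$$
\mathbb E\,|K_{s'}(x)v|^2_{M_{s'}(x_{s'}^\star(x))}\le v^\top\nabla^2W_s(x)v\le\theta\,|v|^2_{M_s(x)}.\tag{A.3}
$$
Iterating proves the first bound in Eq. (3). The second follows by integrating along $[x',x]$ and using Jensen's inequality.

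*Hölder continuity.* Fix $y,y'$ and a unit vector $v$. Along a scenario from $s$, let $z_t$ and $z_t'$ be the pairs (decision, previous decision) at $s_t$ for the optimal trajectories started from $y$ and $y'$. Let $u_t$ be the derivative in direction $v$ of the decision at $s_t$ on the first trajectory, with $u_{-1}:=v$.

In Eq. (A.2) at $y'$, use the minimizer for $y$ as a competitor, and repeat this at each later node. We obtain
$$v^\top\big(\nabla^2h_s(y')-\nabla^2h_s(y)\big)v\le\sum_{t\ge0}\mathbb E\Big[\|\nabla^2f_{s_t}(z'_t)-\nabla^2f_{s_t}(z_t)\|_{\rm op}\big(|u_t|^2+|u_{t-1}|^2\big)\Big].$$
The Hessian difference is at most $\min\{L,\rho|z_t-z_t'|^\nu\}\le(L+\rho)|z_t-z'_t|^\alpha$. On every scenario, $|z_t-z_t'|\le2L^{(t+1)/2}|y-y'|$. By Eq. (3), the sum is at most
$$C|y-y'|^\alpha\sum_{t\ge0}(\theta L^{\alpha/2})^t.$$
This series converges, because $\frac\alpha2\log L<\frac1{L+1}\le\log\frac1\theta$. Exchanging $y$ and $y'$ proves the claim for $\nabla^2h_s$. It follows for $\nabla^2W_s$ by averaging, and for $K_s$ by Eq. (A.1). ∎

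### Proof of Proposition 4

Set $\gamma:=1/(2L)$, $\tau:=1-\gamma\in[\frac12,1)$ and $m:=\lceil24L\rceil$.

*The routine.* The procedure $\mathrm{Run}_k(s;y^0,\dots,y^{k-1})$ starts from $x^0=0$ and computes, for $0\le n<k$,
$$x^{n+1}=x^n-\gamma\big(\nabla_1f_s(x^n,y^n)+g^n\big).$$
Here $g^n$ is the sum, over $0\le j\le n$, of the average of $m^{n-j+1}$ fresh copies of a variable $\Delta^j$. To sample $\Delta^j$, draw a child $s'$, obtain $u^0,\dots,u^j$ from $\mathrm{Run}_j(s';x^0,\dots,x^{j-1})$, and put
$$\Delta^j:=\nabla_2f_{s'}(u^j,x^j)-\nabla_2f_{s'}(u^{j-1},x^{j-1}).$$
The second term is omitted when $j=0$.

If $\mathrm{Run}_k$ makes $c_k-3$ calls, then $c_0=3$ and $c_{k+1}\le c_k+1+\sum_{j\le k}m^{k-j+1}c_j$. By induction, $c_k\le3(3m)^k$.

*Error for a given horizon.* Suppose that all nodes $H$ or more stages below $s$ are dummy. Draw a scenario from $s$. At each $s_t$, execute $\mathrm{Run}_k$ with the iterates obtained at $s_{t-1}$ as inputs, and with all inputs equal to $y$ at $s_0$. Denote the iterates by $x_t^n$. Let $\mathcal F_t$ be generated by $s_0,\dots,s_t$ and the randomness of the executions at these nodes.

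On the Hilbert space of adapted square-integrable sequences $\mathbf x=(x_0,\dots,x_{H-1})$, consider
$$\Phi(\mathbf x):=\mathbb E\sum_{t<H}f_{s_t}(x_t,x_{t-1}),\qquad x_{-1}:=y.$$
This function is $1$-strongly convex, and its gradient
$$\nabla\Phi(\mathbf x)_t=\nabla_1f_{s_t}(x_t,x_{t-1})+\mathbb E[\nabla_2f_{s_{t+1}}(x_{t+1},x_t)\mid\mathcal F_t]$$
is $2L$-Lipschitz. The last term is zero for $t=H-1$. By Eq. (2), the gradient vanishes at the optimal trajectory $\mathbf x^\star$.

At $\mathbf x=\mathbf x^n$, the conditional expectation above is a function of $(s_t,x_t^0,\dots,x_t^n)$ only. The first $j-1$ iterations of $\mathrm{Run}_j$ have the law of $\mathrm{Run}_{j-1}$, so the means of the $\Delta^j$ telescope. This function is therefore the mean of $g_t^n$ given $\mathcal F_{t-1}$, $s_t$ and the first $n$ iterations at $s_t$. Hence
$$\mathbf x^{n+1}=\mathbf x^n-\gamma\big(\nabla\Phi(\mathbf x^n)+\boldsymbol\zeta^n\big),$$
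where $\boldsymbol\zeta^n$ is orthogonal to $\mathbf x^n-\gamma\nabla\Phi(\mathbf x^n)-\mathbf x^\star$.

A copy of $\Delta^j$ at $s_t$ has the same law as the corresponding difference computed at $s_{t+1}$. Summed over $t$, its second moment is at most $H\sigma^2$ for $j=0$, and at most $2L^2\|\mathbf x^j-\mathbf x^{j-1}\|^2$ for $j\ge1$. Thus $e_n:=\|\mathbf x^n-\mathbf x^\star\|^2$ satisfies
$$e_{n+1}\le\tau^2e_n+H\sigma^2m^{-(n+1)}+\sum_{j=1}^nm^{-(n-j+1)}(e_j+e_{j-1}).$$
Let $E:=H(2\sigma+L|y|)^2$, so that $e_0\le\|\nabla\Phi(0)\|^2\le E$. If $e_j\le E\tau^j$ for $j\le n$, the last two terms add up to at most
$$3E\sum_{j=0}^nm^{-(n-j+1)}\tau^j\le6E\tau^n/m\le\gamma E\tau^{n+1}.$$
Since $\tau+\gamma=1$, we get $e_n\le E\tau^n$ for all $n\le k$. This part used only (A1).

*Removing the horizon.* Let $x^{[H]}$ be the optimal decision at $s$ after all nodes $H$ or more stages below $s$ are made dummy. The procedure $\mathrm{Run}_k$ only queries nodes at most $k$ stages below $s$. Its output $x^k$ on the original program therefore satisfies
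$$\|x^k-x^{[H]}\|_2\le C\sqrt H\,\tau^{k/2}\qquad\text{for all }H\ge k+1.$$
Using this with $k=H-1$, for both $H$ and $2H$, gives $|x^{[2H]}-x^{[H]}|\le C\sqrt H\tau^{H/2}$. We also have $x^{[H]}=x_s^\star(y)$ for $H\ge T$. Summing over $H=2^i(k+1)$ yields $\|x^k-x_s^\star(y)\|_2\le C\tau^{k/4}$.

By (A2), projecting onto $B_D$ does not increase this error. We obtain a solver of exponent $a_0=4\log(3m)/\log(1/\tau)$. ∎

### Proof of Proposition 5

*(i)* Call the solver five times at accuracy $\delta$. Let $\hat x$ be the projection onto $B_D$ of the coordinatewise median. Let $\sigma_i^2$ be the mean squared error of one call in coordinate $i$.

In each coordinate, at least three of the five errors are as large in absolute value as the error of the median. Summing over the ten triples and using independence, the sixth moment of the latter is at most $10\sigma_i^6$. Minkowski's inequality in $L^3$ gives
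$$\|\hat x-x_s^\star(y)\|_6^2\le10^{1/3}\sum_i\sigma_i^2\le4\delta^2.$$

For the $i$-th column of $\hat K$, make new calls at $y+\sqrt\delta\,e_i$ and at $y$, with accuracy $\delta$, and divide their difference by $\sqrt\delta$. By Prop. 1, the $L^2$ error of this column is at most $C\delta^{\alpha/2}+2\sqrt\delta\le C\delta^{\alpha/2}$.

*(ii)* For a child $s'$ of $s_{t-1}$, let $P_j(s'):=\nabla_2f_{s'}(\hat x_j,x)$, where $\hat x_j$ is the solver's output for $(s',x)$ at accuracy $2^{-j}$. Set $P_{-1}:=0$. For $j\ge0$ we have $\|P_j(s')-\nabla h_{s'}(x)\|_2\le L2^{-j}$.

For a fresh child $s'$, the variables $Y_j:=P_j(s')-P_{j-1}(s')$ satisfy Lemma A with $p=1$, $c=a$, $B=C$ and $Q=CA$. Their means add up to $\nabla W_{s_{t-1}}(x)$. Let $\hat w$ be the resulting estimator and $n$ its last level, and put
$$\hat\xi_t(x;\delta):=P_n(s_t)-\hat w.$$
The two terms have the same mean. The error and cost bounds follow because $2^{-n}$ is comparable to $\delta$. ∎

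### Proof of Proposition 6

Put $\eta:=\sqrt d\,\delta^{\alpha/2}\le C_1^{-1/2}$. Let $\mathcal F_t$ be generated by $s_0,\dots,s_t$ and the randomness of the first $t$ steps.

*Decay of $J_t$.* Fix $v$ and put $u:=J_{t-1}v$. Condition on $\mathcal F_{t-1}$ and $s_t$, and write $x^\star:=x^\star_{s_t}(x_{t-1})$. By Prop. 1, the conditional mean of $M_{s_t}(x_t)$ is within $C\delta^\alpha$ of $M_{s_t}(x^\star)$ in operator norm. Since $x_t$ and $\hat K_t$ are conditionally independent, Prop. 5(i) gives
$$\mathbb E\big[\,|\hat K_tu|^2_{M_{s_t}(x_t)}\bigm|\mathcal F_{t-1},s_t\big]\le|K_{s_t}(x_{t-1})u|^2_{M_{s_t}(x^\star)}+C\eta|u|^2.$$
By Eq. (A.3), the quantity $\mathbb E|J_tv|^2_{M_{s_t}(x_t)}$ is multiplied by at most $\theta+C\eta$ at each step. Choose $C_1$ so large that $\theta+C\eta\le\vartheta^2$. Summing over a basis of vectors $v$ proves the first bound in Eq. (7).

*Decisions.* Let $X_{i,t}$ map a decision at $s_i$ to the resulting optimal decision at $s_t$. Then
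$$x_t-X_t(x_0)=\sum_{i=1}^t\Big(X_{i,t}(x_i)-X_{i,t}\big(x^\star_{s_i}(x_{i-1})\big)\Big).$$
By Eq. (3), applied conditionally on $\mathcal F_i$, the $i$-th term has $L^2$ norm at most $C\theta^{(t-i)/2}\delta$. This proves the second bound.

*Jacobians.* With $K_i^\star:=K_{s_i}(X_{i-1}(x_0))$, we have
$$J_t-\partial X_t(x_0)=\sum_{i=1}^tK_t^\star\cdots K^\star_{i+1}\,(\hat K_i-K_i^\star)\,J_{i-1}.$$
The $L^2$ norm of $\|\hat K_i-K_i^\star\|_{\rm op}$ is at most $C\eta+C\delta^\alpha\le C\eta$, by Prop. 5(i), Prop. 1 and the second bound. Apply Eq. (3) to each column, conditionally on $\mathcal F_i$, and then use the Cauchy–Schwarz inequality. The $i$-th term has $L^1$ norm at most $C\theta^{(t-i)/2}\eta\sqrt d$, which proves the third bound.

*Remainder.* By Props. 2 and 5(i), and the independence of $x_t$ and $\hat K_t$, the conditional $L^2$ norm of $r_t$ given $\mathcal F_{t-1}$ is at most $C\delta^{1+\alpha}+C\eta\delta\le C\eta\delta$. Hence
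$$\|R\|_2\le C\eta\delta\sum_t\|J_{t-1}\|_2+C\|J_{H(\delta)}\|_2\le Cd\,\delta^{1+\alpha/2}.$$
The noise terms in Eq. (6) have mean zero, because $(x_{t-1},J_{t-1})$ is $\mathcal F_{t-1}$-measurable. This gives the bound on the bias. ∎

### Proof of Proposition 7

Let $\mathcal F_t$ now include the first $t$ steps of both rollouts and of the control variates. Note that $\beta<\alpha/8$.

*Mean.* The variables $x,x',J,J'$, and the regularity of step $t$, are $\mathcal F_{t-1}$-measurable. Prop. 5(ii) gives $\mathbb E[V_t\mid\mathcal F_{t-1}]=0$.

*Size.* Let $N_t:=J^\top\xi_t(x)-J'^\top\xi_t(x')$, and subtract the two instances of Eq. (6). The two remainders are bounded by Prop. 6. The noise terms of the finer rollout after step $H(2\delta)$ have total $L^2$ norm at most $C\sqrt d\,\vartheta^{H(2\delta)}\le C\sqrt d\,\delta^2$. Therefore
$$
\|Z_\delta\|_2\le Cd\,\delta^{1+\alpha/2}+\sum_{t=1}^{H(2\delta)}\|N_t-V_t\|_2.\tag{A.4}
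$$

At a step that is not regular, the conditional $L^2$ norm of $N_t-V_t$ is at most $C(|J|+|J'|)\delta^{1+\beta}$ by Prop. 5(ii).

At a regular step, write $N_t=(J-J')^\top\xi_t(x')+J^\top(\xi_t(x)-\xi_t(x'))$. The Jacobian of $\xi_t$ is $\alpha$-Hölder, so two Taylor expansions at $x'$ give
$$\big|\xi_t(x)-\xi_t(x')-\delta^\beta\big(\xi_t(z)-\xi_t(x')\big)\big|\le C\delta^{-\alpha\beta}|x-x'|^{1+\alpha}\le C\delta^{1+\beta}.$$
The last step uses $(1-\frac\alpha4)(1+\alpha)-\alpha\beta\ge1+\frac\alpha2-\beta\ge1+\beta$. Together with Prop. 5(ii), this bounds the conditional $L^2$ norm of $N_t-V_t$ by $C\delta^{1+\alpha/4}+C|J|\delta^{1+\beta}$.

By Eq. (7), the sum in Eq. (A.4) is at most $CH(2\delta)\delta^{1+\alpha/4}+C\sqrt d\,\delta^{1+\beta}$. Since $H(2\delta)\le H(\delta)\le C\delta^{-\beta}$ and $2\beta<\alpha/4$, we obtain $\|Z_\delta\|_2\le Cd\,\delta^{1+\beta}$.

*Cost.* Both rollouts approximate the same $X_t(x_0)$ and $\partial X_t(x_0)$. By Eq. (7) and Markov's inequality, a given step fails to be regular with probability at most
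$$C\delta^{\alpha/2}+Cd\,\delta^{\alpha/4}\le Cd\,\delta^{\alpha/4}.$$
On that event, $V_t$ has conditional cost $CA\delta^{-a(1+\beta)}=CA\delta^{-a-\alpha/4}$. All other operations of a step cost $CdA\delta^{-a}$. Each step thus costs $CdA\delta^{-a}$, and there are $H(\delta)\le C\delta^{-\beta}$ steps. ∎

### Proof of Proposition 8

Put $a':=\max\{2,a-\alpha/10\}$. Since $\beta(a-1)\ge\alpha/8$ and $1+\beta\le9/8$,
$$
\frac{a+\beta}{1+\beta}=a-\frac{\beta(a-1)}{1+\beta}\le a-\frac\alpha9.\tag{A.5}
$$

*Gradient estimate.* Fix $s$ and $x_0\in B_D$. Let $Y_0:=G_{\delta_0}$ and $Y_j:=Z_{2^{-j}\delta_0}$ for $j\ge1$. By Props. 6 and 7, $\sum_j\mathbb EY_j=\nabla W_s(x_0)$. Eq. (6) and Prop. 6 give $\|Y_0\|_2\le Cd$. The size and cost hypotheses of Lemma A therefore hold with
$$p=1+\beta,\qquad B=Cd,\qquad Q=CdA\delta_0^{-a-\beta},$$
and any $c\ge a+\beta$.

If $a'=2$, we take $c=a+\beta$, and Eq. (A.5) gives $c<2p$. If $a'>2$, we take $c=pa'>2p$, and Eq. (A.5) gives $c\ge a+\beta$. In both cases, $\nabla W_s(x_0)$ can be estimated with $L^2$ error $\delta$ at cost
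$$CA\,d^{\,1+(a+\beta)/\alpha+a'}\delta^{-a'}\le CA\,d^{3a/\alpha}\delta^{-a'}.$$

*New solver.* Let $y\in B_{D+1}$, $\gamma:=1/(2L)$ and $\tau:=1-\gamma$. Run gradient descent on the objective of Eq. (1) from $x^0=0$, with step $\gamma$ and projection onto $B_D$. At iteration $n$, estimate $\nabla W_s(x^n)$ with error $\tau^{n/2}$.

The minimizer lies in $B_D$ by (A2), and the exact step is a $\tau$-contraction. Hence
$$\|x^{n+1}-x_s^\star(y)\|_2\le\tau\|x^n-x_s^\star(y)\|_2+\gamma\tau^{n/2},$$
so that $\|x^n-x_s^\star(y)\|_2\le C\tau^{n/2}$. We stop at the first $n$ for which this bound is at most $\delta$. The costs form a geometric series, with sum at most $CAd^{3a/\alpha}\delta^{-a'}$. ∎

### Proof of Proposition 9

The symbols introduced here are local to this proof. Fix an even integer $m\ge4$, integers $k,n\ge1$, and $\lambda\in\{0,1\}$. Let $N:=m^k$, let $q$ be a prime in $(N,2N]$, and set $d:=Nq$. The basis vectors $e_\ell$ of $\mathbb R^q$ are indexed by $\ell\in\mathbb F_q$.

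*Tree and labels.* The nodes form an $m$-ary tree of depth $nk$, with uniform transitions. Nodes at depth $jk$ are called *anchors of level $j$*. Each anchor has a hidden label $\ell(s)\in\mathbb F_q$, and the label of the root is uniform.

Each anchor $s$ of level $j<n$ independently draws a uniform polynomial $P_s$ over $\mathbb F_q$, of degree less than $N/2$, subject to $P_s(0)=\ell(s)$. Its $N$ descendants of level $j+1$ receive the labels $P_s(1),\dots,P_s(N)$ in lexicographic order.

For a node $s$ at depth $jk+i$, with $j<n$ and $0\le i<k$, concatenate the vectors $e_\ell$ of its descendants of level $j+1$ and normalize. This gives a unit vector $z_s\in\mathbb R^{qm^{k-i}}$. At an anchor, $z_s=z(P_s)$, where
$$z(P):=N^{-1/2}(e_{P(1)},\dots,e_{P(N)}).$$
Two distinct polynomials agree at fewer than $N/2$ points, so $|z(P)-z(P')|>1$.

*Costs.* Let $\chi$ be a fixed smooth function equal to $1$ on $[0,\frac1{16}]$ and to $0$ on $[\frac15,\infty)$. Define
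$$\Psi_0(x,v):=\langle x,v\rangle\,\chi(|x|^2+|v|^2),\qquad\Psi(x,v):=\sum_P\langle v,e_{P(0)}\rangle\,\chi\big(|x-z(P)|^2+|v|^2\big),$$
where $P$ ranges over all polynomials of degree less than $N/2$. The terms of $\Psi$ have disjoint supports. The derivatives of orders $1$ to $3$ of both functions are thus bounded in operator norm by an absolute constant $\Lambda\ge2$. Put $\omega:=1/(2\Lambda)\le\frac14$.

Define $U_{-1}:=0$, $U_0:=1$ and $U_{i+1}:=\frac2\omega U_i-U_{i-1}$. Then $7U_i\le U_{i+1}\le\frac2\omega U_i$ for $i\ge0$. Set
$$r_n:=1,\qquad r_j:=r_{j+1}^{1+\lambda}/U_k.$$

The cost at the root is $\frac12|x|^2$. At any other node,
$$f_s(x,y):=\tfrac12|x|^2+\tfrac12|v|^2-\omega\,\psi_s(x,v).$$
To define $v$, call *active* the first $\dim z_s$ coordinates of the decision at a non-leaf node $s$, and split them into $m$ equal blocks, one for each child. Then $v$ is $\sqrt m$ times the block of $y$ assigned to $s$. The function $\psi_s$ acts on $v$ and the active coordinates of $x$:
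$$\psi_s(x,v):=\begin{cases}\Psi_0(x,v)&\text{if $s$ is not an anchor,}\\ r_j^{2+\lambda}\,\Psi(x/r_j,v/r_j)&\text{if $s$ is an anchor of level }0<j<n,\\ \langle v,e_{\ell(s)}\rangle&\text{if $s$ is a leaf.}\end{cases}$$
Only the costs at the leaves depend on the labels.

*Assumptions.* The first two derivatives of $\omega\psi_s$ have norm at most $\frac12$. Hence (A1) holds with $\mu=\frac12$, $L=\frac{3m}2$ and $\sigma=\sqrt m$. If $\lambda=1$, the third derivative also has norm at most $\frac12$, so (A3) holds with $\nu=1$ and $\rho=m^{3/2}$.

We have $|\nabla_1f_s(0,y)|\le\frac12$. By Eq. (2), $\nabla W_s(0)$ consists of $m$ blocks of norm at most $\frac1{2\sqrt m}$, so $|\nabla W_s(0)|\le\frac12$. Thus $|x_s^\star(y)|\le|F_s(0,y)|/\mu\le2$, and (A2) holds with $D=2$.

*Solution.* We claim that the optimal decision at depth $jk+i$, for $j<n$ and $0\le i<k$, is $r_jU_iz_s$, and that it is $0$ at the leaves.

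At these decisions, the relevant cutoff equals $1$ in a neighborhood. Indeed, $|x|^2+|v|^2\le2/49$ at a node that is not an anchor. At an anchor of level $0<j<n$, we have $x/r_j=z(P_s)$ and $|v|/r_j\le1/7$.

It follows that $\nabla_1f_s=r_j(U_i-\omega U_{i-1})z_s$. The average of $\nabla_2f_{s'}$ over the children is $r_j(U_i-\omega U_{i+1})z_s$, where for $i=k-1$ we use $r_jU_k=r_{j+1}^{1+\lambda}$. These two vectors add up to zero by the recursion for $U$. By convexity, the claim follows. In particular, the first optimal decision is $r_0\,z(P_{\rm root})$.

*Information.* The labels of any set of fewer than $(N/2)^n$ leaves have a law that does not depend on the label of the root. We prove this by induction on $n$, the case $n=0$ being empty.

Fewer than $N/2$ anchors of level $1$ lie above $(N/2)^{n-1}$ or more leaves of the set. By polynomial interpolation, their labels are independent and uniform, whatever the label of the root. Below each other anchor of level $1$, the law of the observed labels does not depend on the label of that anchor, by the induction hypothesis. The subtrees are independent given the labels of level $1$, which proves the assertion.

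For an adaptive algorithm, any transcript involving fewer than $(N/2)^n$ leaves therefore has a probability that does not depend on the label of the root. The probability of stopping with such a transcript and guessing that label correctly is at most $1/q\le\frac14$.

Now let $\varepsilon:=r_0^2/64$. An $\varepsilon$-optimal decision has mean squared error at most $4\varepsilon$. With probability at least $\frac34$, it is within $r_0/2$ of the optimum, and then it determines the label of the root. The algorithm must therefore query at least $(N/2)^n$ leaves with probability at least $\frac12$. On some instance, its cost is at least
$$\mathcal N:=\tfrac12\,(m^k/2)^n.$$

*Part (i).* Take $\lambda=0$, $k=1$ and $m>2(2/\omega)^{2a}$. The dimension is fixed, and $r_0=(\omega/2)^n$. Hence $\mathcal N\varepsilon^a\to\infty$ as $n\to\infty$.

*Part (ii).* We may assume that $b$ is an integer. Take $\lambda=1$, $n=2b+1$ and $m>(2/\omega)^{2^{n+1}}$. Then $d\le2m^{2k}$ and $r_0=U_k^{-(2^n-1)}\ge(\omega/2)^{2^nk}$. For a constant $c_b>0$,
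$$\frac{\mathcal N\varepsilon}{d^b}\ \ge\ c_b\Big(m\,(\omega/2)^{2^{n+1}}\Big)^k,$$
which tends to infinity with $k$. ∎
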